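# ON THE MINIMAX ERROR OF ENTROPY ESTIMATION FOR LOG-CONCAVE DENSITIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence rates for entropy estimators are usually derived in a fixed dimension $n$ and say little unless the sample size $M$ is exponential in $n$. We consider large $n$, the range $n^{10}\le M\le e^{cn}$ and arbitrary log-concave densities, whose support may have an unknown boundary. We prove that the minimax error for the Shannon entropy lies between $cn/\log M$ and $Cn(\log n)^4/\log M$. The same bounds hold for density estimation in Kullback–Leibler divergence and, when $\log M\le\sqrt n$, for the entropy of a uniform distribution on a convex body. For Rényi entropies of order $\beta\in[1/2,2]$ and $\log M\le n^{1/3}$, the error is $n/\log M+n|\beta-1|$ up to the same logarithmic factor. The estimator is not computationally efficient.

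## 1. INTRODUCTION

The entropies of Shannon [1] and Rényi [2] measure how widely a distribution is spread. Estimating them from a sample $(X_i)_{i=1}^M$ in $\mathbb R^n$ becomes harder as $n$ grows, and the boundary of the support is one of the reasons. Liitiäinen, Lendasse and Corona [3] showed that the boundary gives the nearest neighbor estimator [4] a bias of order $M^{-1/n}$. To reduce this curse of dimensionality, they cancelled the term by weighting. Related weighted estimators reach the rate $M^{-1/2}$ under smoothness conditions [5, 6]. Minimax rates are also known for entropy over Lipschitz classes [7] and for log-concave density estimation [8, 9].

These rates are asymptotic in $M$. When $\log M$ is much smaller than $n$, the quantity $M^{-1/n}$ is close to one, and an expansion in its powers gives no information. In this paper, we ask how much of the error can be removed in that range by any estimator. We assume only that the density is log-concave. This covers the three test cases of [3]: the cube, the truncated Gaussian and the Gaussian. For large $n$ and $n^{10}\le M\le e^{cn}$, we show that the best possible error for the Shannon entropy is

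$$\frac{n}{\log M}$$

up to a factor $C(\log n)^4$. Thus, for fixed $0<a<1$, the sample size needed for an error $n^{1-a}$ is $\exp(n^{a+o(1)})$.

The best earlier upper bound known to us in this range is $O(n)$. It is obtained by fitting a Gaussian and rests on the slicing theorem [10, 11]. Our bound improves on it once $\log M$ is large compared with $(\log n)^4$. The closest lower bound is due to Eldan [12], who proved for some small $\varepsilon>0$ that $\exp(n^\varepsilon)$ uniform points do not determine the logarithm of the volume of a convex body within $n^\varepsilon$. He also asked about estimating the volume radius. Our results show that its optimal relative error is $1/\log M$, up to logarithmic factors, when $C(\log n)^4\le\log M\le\sqrt n$.

Section 2 states the main result. Section 3 contains the main new step: every isotropic log-concave distribution lies, approximately in the convex order, between two nearby polynomial images of a Gaussian. The estimator is derived in Section 4 and the lower bounds in Section 5. Section 6 treats Rényi entropies of order $\beta\in[1/2,2]$. There a narrow range of orders remains open when $\log M>n^{1/3}$.

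## 2. RÉNYI ENTROPY AND THE MINIMAX ERROR

Let $(X_i)_{i=1}^M$ be independent with density $p$. We write

$$H_\beta(p)=\frac1{1-\beta}\log\int p^\beta,\qquad H_1(p)=-\int p\log p,\qquad H_\infty(p)=-\log\|p\|_\infty .$$

These quantities are nonincreasing in $\beta$. Let $\mathcal L_n$ be the class of log-concave densities on $\mathbb R^n$, taken upper semicontinuous. Let $\mathcal U_n\subset\mathcal L_n$ consist of the uniform densities on convex bodies $K$, for which every $H_\beta$ equals $\log\operatorname{vol}K$.

For a class $\mathcal P$, the minimax error $R_\beta(\mathcal P,M)$ is the infimum of the numbers $\varepsilon$ for which some estimator satisfies

$$P(|\hat H-H_\beta(p)|\le\varepsilon)\ge3/4\quad\text{for all }p\in\mathcal P .$$

We define $R_{\rm KL}(\mathcal P,M)$ in the same way for density estimators and the loss $\mathrm{KL}(p\|\hat p)=\int p\log(p/\hat p)$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

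**Theorem 1.** *Suppose that $n$ is sufficiently large and $n^{10}\le M\le e^{cn}$. Then each of $R_1(\mathcal L_n,M)$, $R_{\rm KL}(\mathcal L_n,M)$ and $R_{\rm KL}(\mathcal U_n,M)$ lies between*

$$c\,\frac{n}{\log M}\qquad\text{and}\qquad C\,\frac{n(\log n)^4}{\log M}.$$

*If also $\log M\le\sqrt n$, the same holds for $R_1(\mathcal U_n,M)$.*

For comparison, take $M\le e^{cn}$ uniform points in the unit ball. With high probability, all their norms exceed $0.99$ and all cosines of angles between them are below $0.1$. All distances then exceed $1.3$, and the uncorrected nearest neighbor estimator [3, Equation (4)] is too large by more than $n/4$.

We now collect the results on log-concave measures that are needed. A random vector is isotropic if it has mean zero and covariance $I$. A gauge is a nonnegative, finite, convex and positively homogeneous function. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\gamma$ for the standard Gaussian measure and $G$ for a standard Gaussian vector independent of $X$.

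**Theorem 2 (known results).** *Let $X$ have density $p\in\mathcal L_n$.*

*(a) $H_1(p)\le H_\infty(p)+n$ and $\operatorname{Var}[\log p(X)]\le n$.*

*(b) If $X$ is isotropic, then $p(x)\ge e^{-5n}\|p\|_\infty$ for $|x|\le1/9$. Moreover, $\|p\|_\infty\le2^{8n}n^{n/2}$ and $P(|X|>r\sqrt n)\le e^{1-r}$ for $r>1$.*

*(c) If $X$ is isotropic and $n\ge2$, then $E[N(G)]\le C\log n\,E[N(X)]$ for every gauge $N$.*

*(d) If $X$ is isotropic with bounded support, $n\ge2$ and $0\le s\le c/\log n$, then*

$$P\big(\|\operatorname{Cov}(X\mid sX+G)\|>2\big)\le n^{-20}.$$

For (a), see [10, 13]. For (b), see [14, Section 5]. Parts (c) and (d) follow from Theorem 1.5 and Equation (44) of Bizeul and Klartag [15], together with Equations (10) and (33) there. They rely on stochastic localization [16] and Klartag's bound on the Poincaré constant [17]. From now on, $n$ is sufficiently large.

## 3. THE CONNECTION OF LOG-CONCAVE DISTRIBUTIONS AND GAUSSIAN POLYNOMIALS

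Polynomials of degree $D$ approximate a Lipschitz function of a Gaussian vector with an error of order $D^{-1/2}$. This is too coarse for Theorem 1. The next result reaches $1/D$, up to logarithms, by comparing only expectations of convex functions. Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^n$.

**Theorem 3.** *Let $X$ be isotropic and log-concave, and let $D\ge1$ be an integer. There are a polynomial map $U:\mathbb R^{2n}\to\mathbb R^n$ of degree at most $D$ and a number $0\le b\le C(\log n)^2/D$ with the following properties. Writing $U=U(Z,Z')$, we have $E|U|^2\le n$ and*

$$E[W(U)]-\frac1n\le E[W(X)]\le E[W(U+bZ)]+\frac1n \tag{1}$$

*for every convex 1-Lipschitz function $W$.*

The proof uses the semigroup interpolation with which Hargé [18] compared strongly log-concave measures with a Gaussian, but stops it at a time of order $(\log n)/D$. That interpolation needs a transport map whose Jacobian $S$ is symmetric and satisfies $S^2\preceq S$. Caffarelli's theorem [19] provides one in the strongly log-concave case. To treat a general log-concave measure, we write it as a mixture of strongly log-concave measures and show that their transport maps are almost jointly monotone.

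**Lemma 1.** *Let $\bar p$ be a log-concave density with bounded support, and let $0<\varepsilon\le1$. For $y\in\mathbb R^n$, let $\mu_y$ be the probability density proportional to $e^{\langle y,x\rangle-|x|^2/2}\bar p(x)$. There are smooth, uniformly bounded maps $T_y:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) $\nabla T_y$ is symmetric and $0\preceq\nabla T_y\preceq I$;*

*(ii) for some coupling of $Z$ with $X_y\sim\mu_y$, we have $T_y(Z)=E[X_y\mid Z]$ and $E|X_y-T_y(Z)|^2\le\varepsilon n$;*

*(iii) for all $y,\tilde y,z,\tilde z$,*

$$|T_y(z)-T_{\tilde y}(z)|\le5|y-\tilde y|,\qquad \langle T_y(z)-T_{\tilde y}(\tilde z),z-\tilde z\rangle\ge-10|y-\tilde y|^2 .$$

The proof of (i) is that of Chewi and Pooladian [20]. For (iii), we apply the Prékopa–Leindler inequality to two pairs of entropic potentials at once. Its use for a single pair goes back to [21, 22].

*Proof.* Since $\mu_y$ and $\gamma$ are subgaussian, there are finite functions $\varphi,\psi$, the entropic transport potentials, that satisfy

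$$e^{\varphi(z)/\varepsilon}=\int e^{(\langle x,z\rangle-\psi(x))/\varepsilon}\mu_y(x)\,dx,\qquad e^{\psi(x)/\varepsilon}=\int e^{(\langle x,z\rangle-\varphi(z))/\varepsilon}d\gamma(z) \tag{2}$$

at every point of $\mathbb R^n$ [23]. The density $e^{(\langle x,z\rangle-\varphi(z)-\psi(x))/\varepsilon}$ relative to $\mu_y\otimes\gamma$ defines a coupling $(X_y,Z)$. Set $T_y=\nabla\varphi$. Differentiation of (2) gives

$$T_y(z)=E[X_y\mid Z=z],\quad \varepsilon\nabla^2\varphi(z)=\operatorname{Cov}(X_y\mid Z=z),\quad \varepsilon\nabla^2\psi(x)=\operatorname{Cov}(Z\mid X_y=x).$$

The support is bounded, so $T_y$ is bounded and $\ell=\sup\|\nabla^2\varphi\|$ is finite. The Cramér–Rao inequality for the conditional law of $Z$ gives $\nabla^2\psi\succeq(\ell+\varepsilon)^{-1}I$. The Brascamp–Lieb inequality for the conditional law of $X_y$ then gives

$$\ell\le\frac{\ell+\varepsilon}{1+\varepsilon(\ell+\varepsilon)} .$$

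Hence $\ell(\ell+\varepsilon)\le1$, which proves (i) and (ii).

For (iii), we may assume that $\delta=|y-\tilde y|>0$. Let $\tilde\varphi,\tilde\psi$ be the potentials for $\tilde y$, and put

$$d=\sup_z|T_y(z)-T_{\tilde y}(z)|<\infty,\qquad m(v)=\sup_z\big[\varphi(z)+\tilde\varphi(z)-\varphi(z+v)-\tilde\varphi(z-v)\big],$$

$$m^*=\sup_v m(v),\qquad m_\varepsilon=\sup_v\big[m(v)-\varepsilon|v|^2\big].$$

Convexity gives $m(v)\le d|v|$, so $m_\varepsilon$ is finite. By (i), the bracket defining $m(v)$ is at least $\langle T_{\tilde y}(z)-T_y(z),v\rangle-|v|^2$. Hence $m^*\ge d^2/4$.

The Prékopa–Leindler and Cauchy–Schwarz inequalities imply that, for nonnegative functions,

$$f_1(z+v)f_2(z-v)\le e^\kappa f_3(z)f_4(z)\ \text{ for all }z,v\quad\Longrightarrow\quad\int f_1\int f_2\le e^\kappa\int f_3\int f_4 . \tag{3}$$

Take for $f_1,\dots,f_4$ the integrands in (2), including the Gaussian density, that define $\psi(x)$, $\tilde\psi(x)$, $\psi(x+w)$ and $\tilde\psi(x-w)$. The linear terms cancel and the Gaussian densities contribute $e^{-|v|^2}$. Thus (3) applies with $\kappa=m_\varepsilon/\varepsilon$ and gives

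$$\psi(x)+\tilde\psi(x)-\psi(x+w)-\tilde\psi(x-w)\le m_\varepsilon\quad\text{for all }x,w. \tag{4}$$

Since $\bar p$ is log-concave,

$$\mu_y(x+w)\mu_{\tilde y}(x-w)\le e^{\langle y-\tilde y,w\rangle-|w|^2}\mu_y(x)\mu_{\tilde y}(x)\le e^{\delta^2/4}\mu_y(x)\mu_{\tilde y}(x). \tag{5}$$

Now take the integrands that define $\varphi(z)$, $\tilde\varphi(z)$, $\varphi(z+v)$ and $\tilde\varphi(z-v)$. By (4) and (5), the implication (3) applies with $\kappa=m_\varepsilon/\varepsilon+\delta^2/4$. Therefore

$$m^*\le m_\varepsilon+\varepsilon\delta^2/4 .$$

For $|v|>\delta$, it follows that $m(v)-\varepsilon|v|^2\le m_\varepsilon-3\varepsilon\delta^2/4$. The supremum defining $m_\varepsilon$ may thus be restricted to $|v|\le\delta$, which gives $m_\varepsilon\le d\delta$. We obtain

$$d^2/4\le m^*\le d\delta+\delta^2/4 .$$

Consequently $d\le(2+\sqrt5)\delta$ and $m^*\le5\delta^2$. Finally, convexity gives

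$$-\langle T_y(z+v)-T_{\tilde y}(z-v),v\rangle\le m(v)\le5\delta^2,$$

which is the second inequality in (iii). ∎

*Proof of Theorem 3.* We may assume that $|X|\le2n$. Indeed, by Theorem 2(b), conditioning on $|X|\le n$ and restoring isotropy changes the expectation of a 1-Lipschitz function by $O(e^{-c\sqrt n})$.

*Step 1: the mixing variable.* Let $s_0=c/\log n\le1$ be as in Theorem 2(d), and put $Y_s=sX+G$. We represent $Y_{s_0}$ by the flow of Kim and Milman [24]. Bounds of the following kind for a related map appear in [25].

Let $a_s(y)$ and $\Sigma_s(y)$ be the mean and covariance of $X$ given $Y_s=y$. The conditional density is proportional to $p(x)e^{s\langle x,y\rangle-s^2|x|^2/2}$. Hence $a_s$ is smooth and bounded, $\nabla a_s=s\Sigma_s$, and $\|\Sigma_s\|\le\min(4n^2,s^{-2})$.

The laws of $Y_s$ solve the continuity equation with velocity $a_s$. The flow $\partial_s\Phi_s=a_s(\Phi_s)$, started from the identity, therefore satisfies $\Phi_s(Z')\sim Y_s$. For $\Phi=\Phi_{s_0}$, Grönwall's inequality gives

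$$\|\nabla\Phi\|\le\exp\int_0^{s_0}s\|\Sigma_s(\Phi_s)\|\,ds\le e^{1/2}\cdot2n\le4n .$$

Put $\xi=\int_0^{s_0}s(\|\Sigma_s(\Phi_s)\|-2)_+ds$. Theorem 2(d) gives $E[\xi(Z')]\le2n^{-18}$, and $\|\nabla\Phi\|\le e^2$ wherever $\xi\le1$. Thus

$$\|\nabla\Phi\|^2\le64+16n^2\mathbf 1_{\{\xi>1\}},\qquad P(\xi(Z')>1)\le2n^{-18}. \tag{6}$$

*Step 2: the transport map.* Apply Lemma 1 to the density $\bar p$ of $s_0X$ with $\varepsilon=n^{-15}$. Then $\mu_y$ is the density of $s_0X$ given $Y_{s_0}=y$. The map

$$F(z,z')=T_{\Phi(z')}(z)$$

is bounded and Lipschitz. By Lemma 1(ii), for every 1-Lipschitz $W$,

$$E|F|^2\le s_0^2n,\qquad |E[W(F)]-E[W(s_0X)]|\le n^{-7}. \tag{7}$$

At a point of differentiability, write $\nabla F=(S,J)$, with blocks corresponding to $z$ and $z'$. The matrix $S$ is symmetric and $0\preceq S\preceq I$. Applying Lemma 1(iii) to small increments gives

$$\langle Sv+Jv',v\rangle\ge-10\|\nabla\Phi\|^2|v'|^2\quad\text{for all }v,v'.$$

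Optimizing over $v'$ yields $JJ^T\preceq40\|\nabla\Phi\|^2S$. Together with (6), this shows that for the universal constant $\lambda=2561$,

$$Q(S,J):=S^2+JJ^T-\lambda S\preceq\rho I, \tag{8}$$

where $\rho\ge0$ is a function with $E[\rho]\le Cn^{-16}$.

*Step 3: interpolation.* Let $P_u$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^{2n}$, with generator $L$. Define

$$F_u(z,z')=P_uF(z,z')+\lambda(1-e^{-u})z .$$

Then

$$\partial_uF_u=LF_u+\lambda z,\qquad \nabla F_u=e^{-u}P_u(\nabla F)+(1-e^{-u})(\lambda I,0).$$

The map $Q$ is convex in the matrix order and vanishes at $(\lambda I,0)$. By (8) and Jensen's inequality, $Q(\nabla F_u)\preceq e^{-u}(P_u\rho)I$.

Let $W$ be convex and 1-Lipschitz, and set $W_\sigma(x)=E[W(x+\sigma G)]$. Then $|W_\sigma-W|\le\sigma\sqrt n$ and $0\preceq\nabla^2W_\sigma\preceq\sigma^{-1}I$. For $u>0$, Gaussian integration by parts gives

$$\frac d{du}E[W_\sigma(F_u)]=-E\operatorname{tr}\big[\nabla^2W_\sigma(F_u)\,Q(\nabla F_u)\big]\ge-\frac n\sigma e^{-u}E[\rho].$$

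Take $\sigma=n^{-8}$ and integrate over $0<u<t$. Combined with Jensen's inequality, this gives

$$E[W(P_tF)]\le E[W(F)]\le E\big[W(P_tF+\lambda(1-e^{-t})Z)\big]+Cn^{-7}. \tag{9}$$

*Step 4: truncation.* As in low-degree learning [26], we truncate the Hermite expansion. Let $t=2(\log n)/D$, and let $U$ be the orthogonal projection of $P_tF/s_0$ onto polynomials of degree at most $D$. The operator $P_t$ multiplies the Hermite component of degree $j$ by $e^{-tj}$. By (7),

$$E|U|^2\le n,\qquad \big(E|U-P_tF/s_0|^2\big)^{1/2}\le e^{-tD}\sqrt n=n^{-3/2}.$$

Apply (7) and (9) to the function $s_0W(\cdot/s_0)$. This proves (1) with $b=\lambda(1-e^{-t})/s_0\le C(\log n)^2/D$, since the errors add up to less than $1/n$. ∎

## 4. THE ESTIMATOR

We would like to apply (1) to $-\log p$, but this function is infinite outside the support. We first replace it by a Lipschitz function, at a bounded cost in entropy.

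**Lemma 2.** *For every isotropic $p\in\mathcal L_n$, there is a convex $72n$-Lipschitz function $W_p$ such that $\int e^{-W_p}=1$ and $W_p\le-\log p+9$. Moreover,*

$$E[W_p(Y+bZ)]\le E[W_p(Y)]+Cbn\log n \tag{10}$$

*for every $b\ge0$ and every integrable random vector $Y$, which may depend on $Z$.*

*Proof.* Let $X\sim p$, $V=\log(\|p\|_\infty/p)$ and $K=\{V\le6n\}$. By Theorem 2(b), $V(0)\le5n$, and the gauge $\|\cdot\|_K$ of the convex body $K$ satisfies $\|x\|_K\le9|x|$. If $1<r<\|x\|_K$, then

$$6n<V(x/r)\le5n+V(x)/r .$$

Thus $\|x\|_K\le\max(1,V(x)/n)$. Theorem 2(a) gives $E\|X\|_K\le2$, and Theorem 2(c) gives $E\|Z\|_K\le C\log n$.

Define

$$W_0(x)=\inf_y\big[-\log p(y)+8n\|x-y\|_K\big].$$

This function is finite and convex. It satisfies $W_0\le-\log p$ and $W_0(x+h)\le W_0(x)+8n\|h\|_K$. The last inequality gives both the Lipschitz bound and (10). It remains to show that $\int e^{-W_0}\le e^9$, for then $W_p=W_0+\log\int e^{-W_0}$ has all the stated properties.

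Given $x,y$, put $j=\lceil n\|x-y\|_K\rceil$ and $r=j/n$. Then $x=y+rw$ for some $w\in K$. Log-concavity gives $p(y)p(w)^r\le p(x/(1+r))^{1+r}$, and hence $p(y)\le e^{6j}p(x/(1+r))$. It follows that

$$e^{-W_0(x)}\le e^8\sum_{j\ge0}e^{-2j}\,p\Big(\frac{x}{1+j/n}\Big).$$

Since $(1+j/n)^n\le e^j$, the integral is at most $e^8\sum_{j\ge0}e^{-j}\le e^9$. ∎

Call a density nearly isotropic if it is the density of $a+BX$, where $X$ is isotropic, $|a|\le n^{-2}$ and $\|B-I\|\le n^{-2}$.

**Theorem 4.** *For every integer $1\le D\le n$, there is a finite family $\mathcal Q_D\subset\mathcal L_n$, whose members have $72n$-Lipschitz logarithms, such that*

$$\log|\mathcal Q_D|\le2n(2n+1)^D\log n,\qquad \min_{q\in\mathcal Q_D}\mathrm{KL}(p\|q)\le\frac{Cn(\log n)^3}{D}$$

*for every nearly isotropic $p\in\mathcal L_n$.*

*Proof.* Assign to each isotropic $p\in\mathcal L_n$ a polynomial $U_p$ from Theorem 3. These polynomials lie in a ball of radius $\sqrt n$ in a subspace of $L^2$ of dimension $N\le n(2n+1)^D$. Partition the ball into at most $n^{2N}$ cells of diameter at most $1/n$.

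For each occupied cell, choose a density $\tilde p$ whose Shannon entropy is within 1 of the infimum over that cell. The infimum is finite by Theorem 2(b). Let $\mathcal Q_D$ consist of the densities $e^{-W_{\tilde p}}$.

Let $X\sim p$ be isotropic, let $\tilde X\sim\tilde p$ represent its cell, and write $W=W_{\tilde p}$. We use in turn the right side of (1), the bound (10), the diameter of the cell and the left side of (1):

$$\begin{aligned}E[W(X)]&\le E[W(U_p+bZ)]+72\\&\le E[W(U_p)]+72+Cbn\log n\\&\le E[W(U_{\tilde p})]+144+Cbn\log n\\&\le E[W(\tilde X)]+216+Cbn\log n .\end{aligned}$$

Moreover, $E[W(\tilde X)]\le H_1(\tilde p)+9\le H_1(p)+10$. Since $\mathrm{KL}(p\|e^{-W})=E[W(X)]-H_1(p)$, this proves the isotropic case.

Passing from $X$ to a nearly isotropic $a+BX$ changes $E[W]$ by at most $72n\cdot2n^{-3/2}$ and the entropy by at most $2/n$. ∎

The estimator is maximum likelihood over this family. Compute the empirical mean $\hat a$ and covariance $\hat\Sigma$ of the first half of the sample. Apply the map $x\mapsto\hat\Sigma^{-1/2}(x-\hat a)$ to the second half to obtain $Y_1,\dots,Y_m$. Set

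$$\hat H=\frac12\log\det\hat\Sigma+\min_{q\in\mathcal Q_D}\frac1m\sum_{i=1}^m\log\frac1{q(Y_i)},\qquad D=\Big\lfloor\frac{\log M}{4\log n}\Big\rfloor . \tag{11}$$

*Proof of the upper bounds in Theorem 1.* An isotropic log-concave vector satisfies $E|X|^4\le Cn^2$. In isotropic coordinates, the empirical first and second moments therefore have total mean square error at most $Cn^2/M\le Cn^{-8}$. By Chebyshev's inequality, with probability $1-o(1)$, the density $p_Y$ of $Y_i$ given the first half is nearly isotropic. Condition on such a first half.

For $q\in\mathcal Q_D$, we have $|\log q(Y_i)-\log q(0)|\le72n|Y_i|$. By Theorem 2(b), this variable is subexponential with scale $Cn^{3/2}$. Bernstein's inequality shows that every average in (11) is within 1 of its expectation, except with probability

$$2|\mathcal Q_D|e^{-cM/n^3}.$$

This is $o(1)$, because $\log|\mathcal Q_D|\le2n\sqrt M\log n$ and $M\ge n^{10}$.

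The expectations equal $H_1(p_Y)+\mathrm{KL}(p_Y\|q)$, and $H_1(p)=H_1(p_Y)+\frac12\log\det\hat\Sigma$. Theorem 4 now gives

$$-1\le\hat H-H_1(p)\le\frac{Cn(\log n)^4}{\log M}.$$

The minimizer in (11) has divergence at most $\min_q\mathrm{KL}(p_Y\|q)+2$. Transforming it back to the original coordinates gives the density estimator. ∎

## 5. LOWER BOUNDS

Following Eldan [12], we cut a Poisson number of small pieces from the unit ball $\mathbb B$. The sample cannot locate the cuts, so it looks like a sample from a radial density. The sharp order comes from the choice of the radial profile and from a direct bound on the likelihood.

### 5.1. Random Convex Bodies

Write $k=\log M$ and set

$$N=M^8,\qquad\Lambda=140k,\qquad A=n/\Lambda,\qquad r_0=1-(2A+2k)/n .$$

By taking the constant in $k\le cn$ small, we may assume that $A$ exceeds any given constant, that $k$ and $2A$ are at most $n/100$, and that $r_0\ge1/2$. Define

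$$h_0(r)=Ae^{\Lambda(r-1)},\qquad\Delta=h_0(r_0)=Ae^{-2-280k^2/n},\qquad h_1=h_0+\Delta .$$

Let $v=\int_{\mathbb B}e^{-h_0(|x|)}dx$. The density $p_0(x)=v^{-1}e^{-h_0(|x|)}\mathbf 1_{\mathbb B}(x)$ is log-concave.

**Lemma 3.** *For $i=0,1$, there is a random convex body $K_i$ such that*

$$|\log\operatorname{vol}K_i-\log v+i\Delta|\le1$$

*with probability $1-o(1)$. The law of $M+1$ conditionally independent uniform points in $K_i$ is within $o(1)$ of $p_0^{\otimes(M+1)}$ in total variation.*

*Proof.* Write $h=h_i$. On $[r_0,1]$, the function $\log h$ is convex, $(\log h)'\ge\Lambda/2$, and $1/N\le h\le2A$. Let $\Psi$ be the standard normal tail function. On this interval, put

$$\tau(r)=\Psi^{-1}(h(r)/N),\qquad a(r)=r\tau(r).$$

Since $\log\Psi$ is concave and decreasing, $\tau$ is concave and decreasing. Hence $a''=2\tau'+r\tau''\le0$. Also $\tau>0$ and $\tau^2\le2\log(N/h)\le32k$. The bound $-\Psi'(\tau)/\Psi(\tau)\le\tau+1/\tau$ gives

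$$a'\le\tau\Big(1-\frac{r(\log h)'}{\tau^2+1}\Big)\le\tau\Big(1-\frac{35k}{32k+1}\Big)\le0 .$$

Extend $a$ as a constant on $[0,r_0]$. It is then positive, concave and nonincreasing on $[0,1]$.

Let $(\xi_j)$ be a Poisson process with intensity $N\gamma$. The set

$$K=\{x\in\mathbb B:\langle x,\xi_j\rangle\le a(|x|)\text{ for all }j\}$$

is a convex body. Put $\mathcal E_x=\{\xi:\langle x,\xi\rangle>a(|x|)\}$ and $g(x)=N\gamma(\mathcal E_x)$. Then $P(x\in K)=e^{-g(x)}$ and $0\le g\le2A$, and $g(x)=h(|x|)$ for $|x|\ge r_0$.

Let $\bar v=\int_{\mathbb B}e^{-g}$ and $q=e^{-g}\mathbf 1_{\mathbb B}/\bar v$. Both $q$ and $p_0$ give the ball $r_0\mathbb B$ mass at most $e^{2A}r_0^n\le M^{-2}$, and they are proportional outside it. Thus they are within $O(M^{-2})$ in total variation, and $\bar v=e^{-i\Delta}v(1+O(M^{-2}))$. It suffices to compare $K$ with $q$ and $\bar v$.

Let $Y,X_1,\dots,X_{M+1}$ be independent with density $q$, and set

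$$\zeta=N\gamma\Big(\mathcal E_Y\cap\bigcup_j\mathcal E_{X_j}\Big)\le2A .$$

If the cosine of the angle between $x$ and $y$ is at most $1/3$ in absolute value, Gaussian hypercontractivity gives

$$N\gamma(\mathcal E_x\cap\mathcal E_y)\le N\big(\gamma(\mathcal E_x)\gamma(\mathcal E_y)\big)^{3/4}\le n^{3/2}N^{-1/2}\le M^{-3}.$$

For two independent directions, the angle condition fails with probability at most $2e^{-n/18}$. Therefore

$$E[e^\zeta]\le e^{2M^{-2}}+4Me^{2A-n/18}\le1+CM^{-2}. \tag{12}$$

We have $E[\operatorname{vol}K]=\bar v$ and

$$E[(\operatorname{vol}K)^2]=\bar v^2E\big[e^{N\gamma(\mathcal E_Y\cap\mathcal E_{X_1})}\big]\le\bar v^2E[e^\zeta].$$

The claim about the volume follows from Chebyshev's inequality.

For $x=(x_1,\dots,x_{M+1})\in\mathbb B^{M+1}$, let $\Omega_x$ be the event that $K$ contains every $x_j$. The joint density of the uniform points is

$$f(x)=P(\Omega_x)\,E\big[(\operatorname{vol}K)^{-M-1}\mid\Omega_x\big].$$

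Here $P(\Omega_x)\ge\prod_je^{-g(x_j)}$. Given $\Omega_x$, the process is Poisson on the complement of $\bigcup_j\mathcal E_{x_j}$. Hence $E[\operatorname{vol}K\mid\Omega_x]=\bar v\,u(x)$, where $u(x)=E[e^\zeta\mid(X_j)=x]$. Jensen's inequality gives

$$f(x)\ge u(x)^{-M-1}\prod_jq(x_j).$$

By (12), $\mathrm{KL}(q^{\otimes(M+1)}\|f)\le(M+1)\log E[e^\zeta]\le C/M$. Pinsker's inequality completes the proof. ∎

### 5.2. The Entropy

Suppose first that $k\le\sqrt n$. Then $\Delta\ge cn/k$, which tends to infinity. Samples from $K_0$ and $K_1$ are within $o(1)$ in total variation, while the logarithms of the volumes concentrate near two values at distance $\Delta$. An estimator with error at most $\Delta/3$ and success probability $3/4$ would give a test whose two error probabilities sum to at most $1/2+o(1)$. This is impossible, so $R_1(\mathcal U_n,M)\ge cn/k$.

For the full range of $M$, we compare $K_0$ with $p_0$. The ball of radius $1-2A/n$ has volume at most $e^{-2A}\operatorname{vol}\mathbb B\le e^{-A}v$. Outside this ball, $h_0\ge Ae^{-2}\ge A/8$. Therefore

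$$\int p_0^2\le\frac{2e^{-A/8}}v . \tag{13}$$

For $0<\beta\le2$, it follows that $H_\beta(p_0)\ge H_2(p_0)\ge\log v+A/8-\log2$. On the other hand, $\log\operatorname{vol}K_0\le\log v+1$ with probability $1-o(1)$. The same testing argument gives

$$R_\beta(\mathcal L_n,M)\ge cn/k\qquad(0<\beta\le2). \tag{14}$$

### 5.3. The Density

Suppose that an estimator $\hat p$ based on $M$ points has divergence at most $\varepsilon=A/64$ with probability at least $3/4$ throughout $\mathcal U_n$. Consider the event

$$\hat p(X_{M+1})\ge e^{-4\varepsilon-5}/v .$$

When $\mathrm{KL}(p\|\hat p)\le\varepsilon$, the positive part of $\log(p/\hat p)$ has $p$-expectation at most $\varepsilon+1$. By Markov's inequality, the event has probability at least $9/16-o(1)$ for points from $K_0$.

The set $\{\hat p\ge e^{-4\varepsilon-5}/v\}$ has volume at most $ve^{4\varepsilon+5}$. By the Cauchy–Schwarz inequality and (13), the event has probability at most $(2e^{5-A/16})^{1/2}\le1/4$ for points from $p_0$. This contradicts Lemma 3. Hence $R_{\rm KL}(\mathcal U_n,M)\ge cn/k$, and the proof of Theorem 1 is complete. ∎

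## 6. ON THE EXTENSION TO OTHER RÉNYI ENTROPIES

For $\beta\ne1$, the integral of $p^\beta$ may be dominated by a region that the sample does not reach. This adds a second source of error.

**Theorem 5.** *Let $n$ and $M$ be as in Theorem 1, and let $1/2\le\beta\le2$. Write $k=\log M$, $\eta=|\beta-1|$ and $R_\beta=R_\beta(\mathcal L_n,M)$.*

*(a) We have $cn/k\le R_\beta\le Cn(\log n)^4/k+2n\eta$.*

*(b) If $\eta\ge23\sqrt{k/n}$, then $R_\beta\ge cn\eta$.*

*(c) If $1<\beta\le1+c\sqrt{k/n}$, then $R_\beta\le Cn(\log n)^4/k$.*

By (a) and (b), the minimax error is $n/k+n\eta$ up to a factor $C(\log n)^4$ whenever $\eta\le23/k$ or $\eta\ge23\sqrt{k/n}$. This covers every $\beta\in[1/2,2]$ when $k\le n^{1/3}$. For the full range of $M$, it covers the order $1-1/n$ used in the experiments of [3]. Part (c) shows that the same formula does not hold for all remaining orders.

*Proof.* (a) The lower bound is (14). Let $f(\beta)=\log\int p^\beta$, and let $p_\beta$ be the log-concave density proportional to $p^\beta$. Then $f(1)=0$ and $f'(1)=-H_1(p)$. Theorem 2(a), applied to $p_\beta$, gives $0\le f''(\beta)\le n/\beta^2\le4n$. By Taylor's formula,

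$$|H_\beta(p)-H_1(p)|\le2n\eta . \tag{15}$$

The estimator (11) therefore attains the upper bound.

(b) Let $p(x)=e^{-|x|}/z_n$, where $z_n$ is the normalizing constant. Then

$$H_\beta(p)=\log z_n+\frac{n\log\beta}{\beta-1},$$

which differs from $\log z_n+n$ by at least $n\eta/4$. With $\tau=\eta/8$, let $\tilde p$ be the log-concave density proportional to

$$\min\big(e^{-|x|},e^{-n(1-\tau)}\big)\mathbf 1_{\{|x|\le n(1+\tau)\}} .$$

Under $p$, the radius has the Gamma distribution with shape $n$. The total variation distance between $p$ and $\tilde p$ is thus at most

$$P\big(\big||X|-n\big|>\tau n\big)\le2e^{-n\tau^2/4}\le2M^{-2}.$$

On its support, $-\log\tilde p$ is within $n\tau+1$ of $\log z_n+n$, and so is $H_\beta(\tilde p)$. The two entropies differ by at least $n\eta/8-1$, while the two samples are within $2/M$ in total variation. This proves (b).

(c) Let $\varepsilon=Cn(\log n)^4/k\ge1$, with $C$ sufficiently large. By (a), we may assume that $n\eta>\varepsilon$. Transform the sample as in Section 4, which shifts all entropies by the same known amount. We may thus assume that $p$ is nearly isotropic.

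Theorem 2(a) gives $p_\beta\le e^np$. Hence $p_\beta$ has second moment at most $2ne^n$, and its one-dimensional marginal densities are at most $Ce^n$. It is therefore the density of $a+BX$ with $X$ isotropic and $|a|,\|B\|,\|B^{-1}\|\le e^{2n}$.

Round the entries of all such pairs $(a,B)$ to multiples of $e^{-3n}$. This gives at most $e^{Cn^3}$ affine maps, and the inverse of one of them makes $p_\beta$ nearly isotropic. Let $\mathcal Q'$ contain the images under these maps of the family used in (11). By Theorem 4,

$$\log|\mathcal Q'|\le M^{2/3},\qquad\min_{q\in\mathcal Q'}\mathrm{KL}(p_\beta\|q)\le\varepsilon .$$

Put $\theta=1-1/\beta$ and $\omega=e^{-\theta H_\beta(p)}$. For every density $q$,

$$\int pq^\theta=\omega\int p_\beta\,(q/p_\beta)^\theta .$$

Two applications of Jensen's inequality give

$$\omega e^{-\theta\varepsilon}\le\max_{q\in\mathcal Q'}\int pq^\theta\le\omega . \tag{16}$$

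The same upper bound for the order $1/(1-2\theta)$, together with (15), gives $\int pq^{2\theta}\le\omega^2e^{Cn\eta^2}$.

Estimate each $\int pq^\theta$ by the median of the empirical means of $q^\theta$ over $\lceil CM^{2/3}\rceil$ equal blocks. By the Chebyshev and Hoeffding inequalities, with probability $1-o(1)$, all errors are at most

$$C\omega e^{Cn\eta^2}M^{-1/6}\le\omega M^{-1/7},$$

provided that the constant in (c) is small. Also $\theta\varepsilon\le n\eta^2\le k/100$. The largest estimate $\hat\omega$ thus approximates the maximum in (16) with relative error at most $M^{-1/10}\le1/n$. Since $\theta\ge1/(2n)$, the estimator $-\theta^{-1}\log\hat\omega$ has error at most $\varepsilon+C$. ∎

## 7. CONCLUSIONS

For large $n$ and $n^{10}\le M\le e^{cn}$, the minimax error for the Shannon entropy of a log-concave density is $n/\log M$ up to a factor $C(\log n)^4$. A quasi-polynomial sample therefore suffices for a vanishing error per coordinate, without smoothness or knowledge of the support. A bounded total error requires an exponential sample. When $\log M\le\sqrt n$, the lower bound already holds for uniform distributions, so an unknown boundary alone accounts for the rate.

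Three questions remain open. The first is the exact logarithmic factor. The second is the Rényi error for $23/\log M<|\beta-1|<23\sqrt{(\log M)/n}$, where Theorem 5(c) covers only part of the orders above one. The third is whether the rate can be attained in time polynomial in $M$, as the estimator (11) searches a very large family of densities.

## 8. REFERENCES

[1] C. E. Shannon, "A mathematical theory of communication," *Bell System Technical Journal*, vol. 27, 1948.

[2] A. Rényi, "On measures of entropy and information," in *Proceedings of the Fourth Berkeley Symposium*, 1961.

[3] E. Liitiäinen, A. Lendasse, and F. Corona, "On the statistical estimation of Rényi entropies," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2009.

[4] N. Leonenko, L. Pronzato, and V. Savani, "A class of Rényi information estimators for multidimensional densities," *Annals of Statistics*, vol. 36, 2008.

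[5] K. Sricharan, D. Wei, and A. O. Hero, "Ensemble estimators for multivariate entropy estimation," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[6] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via k-nearest neighbour distances," *Annals of Statistics*, vol. 47, 2019.

[7] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Annals of Statistics*, vol. 48, 2020.

[8] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Annals of Statistics*, vol. 44, 2016.

[9] G. Kur, Y. Dagan, and A. Rakhlin, "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression," arXiv:1903.05315, 2019.

[10] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Transactions on Information Theory*, vol. 57, 2011.

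[11] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geometric and Functional Analysis*, vol. 35, 2025.

[12] R. Eldan, "A polynomial number of random points does not determine the volume of a convex body," *Discrete and Computational Geometry*, vol. 46, 2011.

[13] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*, 2016.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, 2007.

[15] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog," arXiv:2510.20511.

[16] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geometric and Functional Analysis*, vol. 23, 2013.

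[17] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[18] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probability Theory and Related Fields*, vol. 130, 2004.

[19] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Communications in Mathematical Physics*, vol. 214, 2000.

[20] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *Comptes Rendus Mathématique*, vol. 361, 2023.

[21] M. Fathi, N. Gozlan, and M. Prod'homme, "A proof of the Caffarelli contraction theorem via entropic regularization," *Calculus of Variations and Partial Differential Equations*, vol. 59, 2020.

[22] N. Gozlan and M. Sylvestre, "Global regularity estimates for optimal transport via entropic regularisation," arXiv preprint, 2025.

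[23] G. Mena and J. Niles-Weed, "Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem," in *Advances in Neural Information Processing Systems*, 2019.

[24] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Mathematische Annalen*, vol. 354, 2012.

[25] D. Mikulincer and Y. Shenfeld, "The Brownian transport map," *Probability Theory and Related Fields*, vol. 190, 2024.

[26] A. Klivans, R. O'Donnell, and R. Servedio, "Learning geometric concepts via Gaussian surface area," in *IEEE Symposium on Foundations of Computer Science*, 2008.
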